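\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\T}{\mathcal T}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Xs}{X_\star}
\newcommand{\Us}{U_\star}
\newcommand{\Vs}{V_\star}
\newcommand{\fro}[1]{\Vert #1\Vert_F}

\begin{document}
\title{Randomly Initialized Alternating Least Squares Solves Blind Deconvolution, at Every Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that alternating least squares (ALS), started at a random point, solves blind deconvolution in the random subspace model from a nearly linear number of samples. The algorithm uses no regularization, projection or resampling. Our theorem also covers the rank-$r$ problem, in which a sum of $r$ convolutions is observed. For filters of length $K_\star$ and messages of length $N$, it suffices that the number $L$ of samples exceeds $K_\star+N$ by a factor polynomial in $\log L$, the rank, the coherence and the condition number. Accuracy $\varepsilon$ is then reached in $O(\log(L/\varepsilon)/\log\log L)$ iterations. The one requirement is to run ALS with a generous value for the filter length, which keeps the iterates close to a fixed subspace of dimension $2r$. The proof replaces leave-one-out arguments by a Lipschitz extension of the dynamics and two reflection symmetries.
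\end{abstract}

\section{Introduction}

\subsection{Alternating minimization and blind deconvolution}

A receiver observes the signal
\begin{equation}\label{eq:conv}
\sum_{l=1}^r h_l\circledast \Phi x_l\ \in\ \C^L ,
\end{equation}
where $\circledast$ is circular convolution, the $h_l$ are unknown filters supported on the first $K_\star$ coordinates, the $x_l\in\C^N$ are unknown messages, and $\Phi\in\C^{L\times N}$ is a known Gaussian coding matrix. The observation is a linear function of $\Xs=\sum_lh_lx_l^\top$, and the task is to find this matrix. For $r=1$ this is the blind deconvolution problem of Ahmed, Recht and Romberg \cite{ARR}.

With the messages fixed, fitting the filters is a least-squares problem, and vice versa. Alternating between the two from a random guess is an old approach \cite{AD}. Lee and St\"oger \cite{LS} proved that such a scheme converges quickly, without fresh samples, for a rank-one matrix and measurement matrices with independent Gaussian entries. They asked about two further cases: higher rank, and structured measurements such as those of blind deconvolution.

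Each case brings its own difficulty. The measurements \eqref{eq:conv} do not have the restricted isometry property, so the least-squares problems are well conditioned only while the iterates stay spread out in frequency. At higher rank the components emerge at different times. The weakest one must then keep an overlap of order $N^{-1/2}$ with the truth while the others move by amounts of order one.

\subsection{Our contribution}

We settle both cases together for the model \eqref{eq:conv}. If
\[
L\ \ge\ C r^2\kappa^4K_\star\log^4L+N(\mu r\kappa\log L)^{C},
\]
where $\mu$ is the coherence and $\kappa$ the condition number of $\Xs$, then ALS converges from a random start at a fast linear rate. To our knowledge, no guarantee for unmodified ALS was known in this model, even at rank one.

The result rests on a choice that may look wasteful: we let ALS fit filters of length $K\approx L/\mathrm{polylog}\,L$, however short the true ones are. Here is the heuristic reason, for $r=1$. Until the signal emerges, ALS resembles the power method for a $K\times N$ noise matrix. If $K$ is comparable to $N$, the leading singular vectors of that matrix can sit at the peaks of the filter's spectrum, and they pull the iterates there. If $K$ exceeds $N$ by a polylogarithmic factor, the noise matrix is nearly a multiple of an isometry and prefers no direction. The estimated messages then stay close to the span of the initialization and the truth.

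The same theorem applies to multi-task regression with many tasks and polylogarithmically many samples per task.

\section{Problem formulation}

Let $\Xs=\Us\Sigma\Vs^*\in\C^{K\times N}$ be a compact singular value decomposition of rank $r$, with $N>2r$. We observe
\begin{equation}\label{eq:model}
y_j=b_j^*\Xs a_j,\qquad j=1,\dots,L,
\end{equation}
where the $a_j\in\C^N$ are independent standard complex Gaussian vectors. Let $B\in\C^{L\times K}$ have the deterministic rows $b_j^*$, put $\Pi=BB^*/L$, and let $d(j,l)$ be the distance modulo $L$. We assume:
\begin{itemize}
\item[(B1)] $B^*B=LI_K$;
\item[(B2)] $|\Pi_{jl}|\le 1/d(j,l)$ for $j\ne l$;
\item[(B3)] $\Pi$ commutes with a transitive group of permutation matrices.
\end{itemize}
The condition number is $\kappa=\sigma_1(\Xs)/\sigma_r(\Xs)$, and the coherence is $\mu=\max_j\|\Us^*b_j\|/\sqrt r\ge1$.

The unitary Fourier transform turns \eqref{eq:conv}, with i.i.d.\ standard complex Gaussian entries in $\Phi$, into \eqref{eq:model} with $B_{jk}=e^{-2\pi ijk/L}$, $0\le k<K$. Here $\Pi$ is circulant and $|\Pi_{jl}|\le1/(2d(j,l))$. Any $K\ge K_\star$ may be used, because padding the filters with zeros changes none of $y,r,\mu,\kappa$.

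In multi-task regression, the samples are divided into $K$ consecutive blocks of equal length, and $b_j=\sqrt K e_k$ on block $k$. This design also satisfies (B1)--(B3).

\begin{algorithm}[H]
\caption{Alternating Least Squares}\label{alg}
\DontPrintSemicolon
\KwIn{$(a_j,b_j,y_j)_{j\le L}$, and an independent standard complex Gaussian $V_0\in\C^{N\times r}$}
\For{$t=0,1,2,\dots$}{
$H_t=\operatorname{argmin}_{H\in\C^{K\times r}}\sum_j|y_j-b_j^*HV_t^*a_j|^2$\;
$V_{t+1}=\operatorname{argmin}_{V\in\C^{N\times r}}\sum_j|y_j-b_j^*H_tV^*a_j|^2$\;
$X_{t+1}=H_tV_{t+1}^*$\;}
\end{algorithm}

\section{Main result}

\begin{theorem}[Convergence of ALS]\label{thm}
There are absolute constants $C_0,C_1,C$ with the following property. Fix $B$ and $\Xs$ as above, and suppose that
\begin{equation}\label{eq:hyp}
\frac LK\ge C_0r^2\kappa^4\log^4L\qquad\text{and}\qquad \frac LN\ge\Big(\frac{\mu L}{K}\Big)^{C_1}.
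\end{equation}
Then, with probability at least $1-\sqrt{N/L}$, all least-squares problems in Algorithm~\ref{alg} have unique solutions, and for every $\varepsilon\in(0,1)$
\[
\fro{X_t-\Xs}\le\varepsilon\fro{\Xs}\qquad\text{whenever}\qquad t\ge C\,\frac{\log L+\log(1/\varepsilon)}{\log(L/K)} .
\]
\end{theorem}

The second condition in \eqref{eq:hyp} is a lower bound on $K$. In blind deconvolution we are free to meet it by padding.

\begin{corollary}[Blind deconvolution]\label{cor}
In the model \eqref{eq:conv}, run Algorithm~\ref{alg} with $K=\lfloor L/(C_0r^2\kappa^4\log^4L)\rfloor$. If
\[
L\ge Cr^2\kappa^4K_\star\log^4L+N(\mu r\kappa\log L)^C
\]
for a large absolute constant $C$, then with probability at least $1-\sqrt{N/L}$ the relative error is at most $\varepsilon$ after $C\log(L/\varepsilon)/\log\log L$ iterations, for every $\varepsilon\in(0,1)$.
\end{corollary}

Indeed, this choice satisfies $K\ge K_\star$ and \eqref{eq:hyp}. We add three remarks.

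First, $\Xs$ has $r(K_\star+N-r)$ degrees of freedom. The sample size is therefore optimal up to logarithmic factors when $r,\mu,\kappa$ are polylogarithmic. For $r=1$ the choice of $K$ depends on $L$ alone, so the algorithm needs neither the length, the coherence nor the norm of the filter.

Second, the two terms in the iteration count come from two phases. In the first, the cosine of the largest principal angle between $V_t$ and $\Vs$ grows geometrically. In the second, its tangent shrinks by a factor $\sqrt{K/L}$ or better per step.

Third, all but $2L^{-2}$ of the failure probability comes from an event that involves only $V_0$. It can be reduced by restarting on the same data.

\section{Related Work and Discussion}

\textbf{Convex programming and gradient descent:} For $r=1$, nuclear norm minimization succeeds with order $\max(K_\star,\mu^2N)\log^3L$ samples \cite{ARR}. Gradient descent with a spectral start and a coherence penalty saves one logarithm \cite{LLSW}. Without the penalty, the known bound for $K_\star=N$ is $\mu^2N\log^9L$ \cite{MWCC}. From a random start it is $\mu^2\max(K_\star,N)\log^{12}L$ \cite{DS}; that paper also treats several users with independent coding matrices, where each unknown still has rank one. See \cite{Inv} for a recent comparison. Our term $K_\star\log^4L$ is smaller than in the two results without a penalty, and it is free of $\mu$. Our exponent on the $N$ term is not optimized, and we claim no improvement there.

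\textbf{Alternating Least Squares:} Local convergence under restricted isometry is due to Jain, Netrapalli and Sanghavi \cite{JNS}. The alternating method of \cite{LLJB} for blind deconvolution uses two random dictionaries, a designed initialization and projections onto spectrally flat signals. Random initialization is analyzed at rank one in \cite{LS} for dense Gaussian matrices, and in \cite{CLP} for bilinear Gaussian measurements with sample splitting. The analyses of alternating methods for multi-task regression in \cite{TJNO,NV} use a spectral start and fresh samples in every iteration.

\textbf{Auxiliary sequences:} The proofs in \cite{CCFM,MWCC,LS} compare the iterates with runs on modified data. Exploiting a sign symmetry to control the signal component goes back to the random-sign sequences of \cite{CCFM}. Auxiliary sequences indexed by a net appear in \cite{SZ}. That a deterministic model of ALS should retain finite-sample terms is a theme of \cite{CLP}. We build on these three ideas. Our sequences prescribe the unstable coordinates in advance, and they are Lipschitz functions of all the data.

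\section{Proof ideas and auxiliary sequences}

\subsection{Notation}

We normalize $\sigma_r(\Xs)=1$, write $\langle X,Y\rangle=\tr X^*Y$, and let $A$ be the matrix with columns $a_j$. A matrix $V$ is orthonormal if $V^*V=I$. Put
\[
\gamma=K/L,\quad \Lambda=\mu/\gamma,\quad \eta=\sqrt{N/L},\quad\zeta=\sqrt\eta,\quad T=3\lceil\log L/\log(1/\gamma)\rceil .
\]
We write $a\lesssim b$ if $a\le\Lambda^Cb$ for an absolute constant $C$ that does not depend on $C_1$. In the proofs, $O(b)$ is a term of norm $\lesssim b$. Thus $r,\kappa,\mu,T,\log L\lesssim1$. Since $\eta\le\Lambda^{-C_1/2}$ and $C_1$ is chosen last, every fixed positive power of $\eta$ outweighs these factors.

Let $P_\star=\Vs\Vs^*$, and let $\vartheta(V)$ be the maximum of $\|(I-P_\star)v\|/\|P_\star v\|$ over the range of $V$. This is the tangent of the largest principal angle.

Until Section~\ref{sec:finish} we condition on $V_0$. Let $\W$ be the span of the columns of $\Vs$ and $V_0$, which almost surely has dimension $2r$. Let $\W_0$ be the orthogonal complement of the range of $\Vs$ in $\W$. We write $\W^r$ for the $N\times r$ matrices with columns in $\W$, and $\mathcal S$ for the orthonormal ones.

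\subsection{First-order necessary conditions}

Let $H(V)$ solve the first least-squares problem with $V_t=V$. The solutions $V'$ of the second are the zeros of
\[
\Psi(A,V,V')=\frac1L\sum_j\overline{\big(b_j^*H(V)V'^*a_j-y_j\big)}\;a_jb_j^*H(V).
\]
The range of $V'$ and the product $H(V)V'^*$ depend only on the range of $V$, so we may change basis freely between iterations. The map $\Psi$ has three symmetries:
\begin{itemize}
\item[(S1)] it is unchanged when one vector $a_j$, and hence $y_j$, changes sign;
\item[(S2)] $\Psi(QA,QV,QV')=Q\Psi(A,V,V')$ for unitary $Q$ equal to the identity on $\W_0^\perp$;
\item[(S3)] $\Psi(A,VO,V'O)=\Psi(A,V,V')O$ for unitary $O\in\C^{r\times r}$.
\end{itemize}

\subsection{Analysis in population loss}

The useful population model averages over $A$ at the actual value of $K/L$. For $V,V'\in\C^{N\times r}$ define
\begin{gather*}
R=\Sigma\Vs^*V,\qquad \Delta=\Vs\Sigma-VR^*,\qquad \Delta'=\Vs\Sigma-V'R^*,\\
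\rho=\fro\Delta,\qquad m=\langle V,V'\rangle,\qquad\chi=\langle\Delta,\Delta'\rangle .
\end{gather*}
For orthonormal $V$ let $q_j=V^*a_j$, let $\mathcal G(H)=\frac1L\sum_jb_jb_j^*Hq_jq_j^*$ be the Gram operator of the first problem, and let $\mathcal F=\{\|\mathcal G-I\|\le1/10\}$. Define $\Psi^\circ$ as $\Psi$, with $H(V)$ replaced by $\Us R$ outside $\mathcal F$.

\begin{lemma}\label{lem:mean}
There are numbers $c_0,\dots,c_4\ge0$, depending only on $B$ and $r$, with
\[
\gamma/2\le c_0\le\gamma,\qquad c_1=c_0+rc_2,\qquad c_1,c_3\in[0.9c_0,1.3c_0],\qquad c_4\le\gamma c_3,
\]
such that for all fixed orthonormal $V$ and fixed $V'$, the mean $\E\Psi^\circ$ equals
\begin{equation}\label{eq:mean}
\begin{split}
\bar\Psi(V,V')={}&-\Delta'R+c_0(m\Delta R-\chi V)+c_4\Delta\Delta^*V'\\
&+\rho^2\big(c_1VV^*V'-c_2mV+c_3(I-VV^*)V'\big).
\end{split}
\end{equation}
\end{lemma}

We use \eqref{eq:mean} to define $\bar\Psi$ for all $V$. It satisfies (S3), and it satisfies (S2) for every unitary $Q$ with $Q\Vs=\Vs$. It is affine in $V'$. Let $\mathcal H_V$ be its linear part and $\T(V)$ its zero.

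\begin{lemma}\label{lem:pop}
Let $V$ be orthonormal. Then $\mathcal H_V\succeq\gamma/4$, $\fro{\T(V)}\le\Lambda/2$, and $\T(V)=(V+G)M$ with $V^*G=0$ and $\|M^{-1}\|\lesssim1$. Moreover, there is $J\in\C^{r\times r}$ with $\|J\|\le1+1/T$ such that
\begin{equation}\label{eq:J}
(I-P_\star)(V+G)=(I-P_\star)VJ,\qquad \|P_\star VJc\|\le\tfrac14\sqrt\gamma\,\|P_\star(V+G)c\|\quad(c\in\C^r).
\end{equation}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:pop}. Comparing $(V+G)c$ with $VJc$ gives
\begin{equation}\label{eq:popgain}
\vartheta(\T(V))\le\tfrac14\sqrt\gamma\,\vartheta(V),\qquad
\operatorname{dist}(u,\operatorname{ran}\T(V))\ge\operatorname{dist}(u,\operatorname{ran}V)\ \text{ if }P_\star u=0 .
\end{equation}

\subsection{Analysis in the finite-sample scenario}

The error $\mathcal E=\Psi-\bar\Psi$ is small, and varies slowly, as long as the parts of $V$ and $V'$ outside $\W$ are small and nearly orthogonal to every $a_j$. Given a set $\Omega$ of matrices $A$, let $\mathcal D$ consist of the triples $(A,S+w,S'+w')$ with $A\in\Omega$, $S\in\mathcal S$, $S'\in\W^r$, $\fro{S'}\le\Lambda$, $w,w'\in(\W^\perp)^r$ and
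\begin{equation}\label{eq:inc}
\max\big\{\fro w,\ \fro{w'},\ \max_j\|w^*a_j\|,\ \max_j\|w'^*a_j\|\big\}\le\zeta .
\end{equation}
We call a matrix-valued function $F(A,\mathbf V)$ \emph{small} on a set if, on that set,
\begin{equation}\label{eq:small}
\fro F\lesssim\eta,\qquad \fro{F(A,\mathbf V)-F(\tilde A,\tilde{\mathbf V})}\lesssim L^{-1/2}\fro{A-\tilde A}+\zeta\fro{\mathbf V-\tilde{\mathbf V}} .
\end{equation}
As $\eta=\zeta^2$, the first bound implies the second when $\fro{\mathbf V-\tilde{\mathbf V}}\ge\zeta$.

\begin{lemma}\label{lem:compare}
There is a set $\Omega$ with $\mathbb P(A\in\Omega)\ge1-L^{-2}$, invariant under (S1) and (S2), on which $\max_j\|a_j\|\le\Lambda\sqrt N$, such that $\mathcal E$ is small on $\mathcal D$. On $\mathcal D$ the minimizer $H(V)$ is unique and, for fixed $A$, has Lipschitz constant $\lesssim1$.
\end{lemma}

The proof is in Appendix~\ref{app:compare}. Two obstacles remain. We must show that the iterates, which depend on $A$, satisfy \eqref{eq:inc}. Also, the error bound $\eta$ can be far larger than the initial overlap $N^{-1/2}$. Symmetry (S1) will remove the first obstacle and (S2) the second.

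\subsection{Auxiliary sequences}\label{sec:aux}

Kirszbraun's theorem \cite{Kir} states that a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. Apply it to $\mathcal E|_{\mathcal D}$ with the norm $(\fro A^2/L+\zeta^2\fro{(V,V')}^2)^{1/2}$. Project the values onto the ball of radius $\sup_{\mathcal D}\fro{\mathcal E}$, and symmetrize by averaging over the compact group generated by (S1)--(S3). That group acts by isometries and preserves $\mathcal D$. We obtain a map $\tilde{\mathcal E}$ that is small everywhere, obeys (S1)--(S3), and equals $\mathcal E$ on $\mathcal D$.

For arbitrary $A$, $S\in\mathcal S$ and $w\in(\W^\perp)^r$ with $\fro w\le\zeta$, the \emph{auxiliary step} sends $V=S+w$ to the solution $V'$ of
\begin{equation}\label{eq:aux}
\bar\Psi(V,V')+\tilde{\mathcal E}(A,V,V')=0 .
\end{equation}
Write $V'=S'+w'$ with $S'\in\W^r$ and $w'\in(\W^\perp)^r$. With $S'^+$ the pseudoinverse, set
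\[
\mathsf P(V')=S'S'^+,\qquad \mathsf W(V')=w'S'^+ .
\]
When $S'$ has full rank, these matrices depend only on the range of $V'$.

\begin{lemma}\label{lem:step}
Equation \eqref{eq:aux} has a unique solution, and $S'$ has full rank. Furthermore:
\begin{itemize}
\item[(a)] $\mathcal N=V'-\T(S+w)$ and $Z=\mathsf P(V')-\mathsf P(\T(S))$ are small functions of $(A,S+w)$. The first two derivatives of $\T$ are $\lesssim1$ within distance $\eta^{1/4}$ of the orthonormal matrices.
\item[(b)] $\mathsf W(V')$ is $O(\eta)$ at $w=0$. In the Frobenius norm, its Lipschitz constant is at most $1+2/T$ in $w$, is $\lesssim1$ in $S$, and is $\lesssim L^{-1/2}$ in $A$.
\item[(c)] If $A\in\Omega$ and \eqref{eq:inc} holds strictly, then the ALS step from $V$ is unique and returns $V'$.
\end{itemize}
\end{lemma}

This is proved in Appendix~\ref{app:step}. Now fix any list $\mathbf S=(S_0,\dots,S_T)\in\mathcal S^{T+1}$. Its \emph{auxiliary sequence} starts from $w_0=0$. Given $w_t$, let $V_t'=S_t'+w_t'$ be the auxiliary step from $S_t+w_t$, and put
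\[
w_{t+1}=\mathsf W(V_t')S_{t+1},\qquad Z_t=\mathsf P(V'_t)-\mathsf P(\T(S_t)) .
\]
The components in $\W$, which carry all the instability, are thus prescribed. Since $(1+2/T)^T\le e^2$, Lemma~\ref{lem:step} gives the following by induction, for every $A$:
\begin{equation}\label{eq:seq}
\begin{gathered}
w_t,\ w_t',\ Z_t\ \text{are }O(\eta),\text{ with Lipschitz constant }\lesssim L^{-1/2}\text{ in }A;\\
\text{in }\mathbf S,\text{ the constant is }\lesssim1\text{ for }w_t,w_t'\text{ and }\lesssim\zeta\text{ for }Z_t .
\end{gathered}
\end{equation}
In particular $\fro{w_t}<\zeta$, so the sequence is well defined. By (S3), $Z_t$ depends on $\mathbf S$ only through the projections $P_s=S_sS_s^*$ with $s\le t$.

\section{Proof of Theorem~\ref{thm}}

\subsection{Concentration inequalities}

We use two standard facts about a standard Gaussian vector $g$ \cite{Ver}. Each holds with probability at least $1-2e^{-u}$. For an $\ell$-Lipschitz map $F$ into $\mathbb R^d$,
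\begin{equation}\label{eq:gauss}
\|F(g)-\E F\|\le C\ell(\sqrt d+\sqrt u).
\end{equation}
For a real matrix $M$, the Hanson--Wright inequality gives
\begin{equation}\label{eq:HW}
|g^\top Mg-\tr M|\le C(\fro M\sqrt u+\|M\|u).
\end{equation}
For a unit vector $v\in\W_0$ write $\phi_s(v)=\|(I-P_s)v\|$.

\begin{lemma}\label{lem:sym}
With probability at least $1-2L^{-2}$, we have $A\in\Omega$ and, for all $\mathbf S$, all $t<T$ and all unit vectors $v\in\W_0$,
\begin{align}
\max_j\|w_t^*a_j\|+\max_j\|w_t'^*a_j\|&\lesssim\eta,\label{eq:sym1}\\
\|(I-vv^*)Z_tv\|&\lesssim\zeta\max_{s\le t}\phi_s(v)+L^{-1/2}.\label{eq:sym2}
\end{align}
\end{lemma}

\begin{proof}
Fix $\mathbf S$, and let $\pi$ be the projection onto the ball of radius $\Lambda\sqrt N$. By \eqref{eq:seq}, the map $A\mapsto w_t^*\pi(a_j)$ has Lipschitz constant $\lesssim\sqrt{N/L}+\eta\lesssim\eta$. By (S1) it is odd in $a_j$, so its mean is zero. The same holds for $w_t'$. For $u\ge1$, inequality \eqref{eq:gauss} therefore bounds these vectors by $O(\eta\sqrt u)$, and it bounds $Z_t-\E Z_t$ by $O(\sqrt{u/L})$, because $Z_t$ is an operator on $\W$.

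The set $\mathcal S^{T+1}$ has an $L^{-2}$-net whose cardinality has logarithm $\lesssim1$. A union bound with $u\lesssim1$, and \eqref{eq:seq}, make the bounds uniform in $\mathbf S,t,j$ outside probability $L^{-2}$. On $\Omega$ we have $\pi(a_j)=a_j$, which proves \eqref{eq:sym1}.

It remains to bound $\bar Z(\mathbf S)=\E Z_t$. Let $Q=I-2vv^*$. Since $QA$ has the law of $A$, (S2) gives $\bar Z(Q\mathbf S)=Q\bar Z(\mathbf S)Q$. Moreover $\fro{P_s-QP_sQ}\le4\phi_s(v)$, so the range of $QS_s$ has an orthonormal basis within distance $4\phi_s(v)$ of $S_s$. As $\bar Z$ does not depend on the bases, \eqref{eq:seq} yields
\[
2\|(I-vv^*)\bar Zv\|=\|(\bar Z-Q\bar ZQ)v\|\lesssim\zeta\max_{s\le t}\phi_s(v).\qedhere
\]
\end{proof}

From now on we work on this event. Because it covers all lists, we may choose $\mathbf S$ depending on $A$. Let $S_0$ be an orthonormal basis of the range of $V_0$, and recursively let $S_{t+1}$ be one of the range of $S'_t$. Then $S_{t+1}+w_{t+1}=V_t'S_t'^+S_{t+1}$ has the range of $V_t'$. By \eqref{eq:seq}, \eqref{eq:sym1} and Lemma~\ref{lem:step}(c), every auxiliary step is an ALS step. Hence $S_t+w_t$ has the range of $V_t$ for $t\le T$, and
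\begin{equation}\label{eq:P}
P_{t+1}=\mathsf P(\T(S_t))+Z_t .
\end{equation}

\subsection{Phase 1: From random initialization to a local neighborhood}

Let $\varphi_t$ be the minimum of $\phi_t(v)$ over unit vectors $v\in\W_0$. It is the sine of the smallest angle between $\W_0$ and the range of $S_t$. Therefore $\varphi_t=\sigma_{\min}(\Vs^*S_t)=(1+\vartheta(S_t)^2)^{-1/2}$.

\begin{proposition}\label{prop:1}
If $\varphi_0\ge\eta^{-1/4}L^{-1/2}$, then $\varphi_{t+1}\ge\min\{\varphi_t/\sqrt\gamma,\,1/2\}$ for $t<T$, and $\vartheta(V_{T/3})\le2$.
\end{proposition}

\begin{proof}
Fix a unit vector $v\in\W_0$ and drop it from the notation. Let $\bar\phi_{t+1}$ be its distance to the range of $\T(S_t)$, which lies in $\W$ by \eqref{eq:J}. By \eqref{eq:popgain}, $\bar\phi_{t+1}\ge\phi_t$. We show by induction that
\begin{equation}\label{eq:ind}
\phi_{t+1}\ge\Big(1-\frac1{2T}\Big)\bar\phi_{t+1}.
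\end{equation}
The earlier instances of \eqref{eq:ind} give $\max_{s\le t}\phi_s\le2\bar\phi_{t+1}$. In particular, $L^{-1/2}\le2\eta^{1/4}\bar\phi_{t+1}$.

By \eqref{eq:P}, $|\phi_{t+1}-\bar\phi_{t+1}|\le\|Z_t\|\lesssim\eta$. This settles the case $\bar\phi_{t+1}\ge1/2$. Otherwise both numbers lie in $[0,0.6]$, where $\phi\mapsto\phi\sqrt{1-\phi^2}$ has derivative at least $1/3$. An orthogonal projection $P$ with $\|(I-P)v\|=\phi$ satisfies $\|(I-vv^*)Pv\|=\phi\sqrt{1-\phi^2}$. Thus \eqref{eq:P} and \eqref{eq:sym2} give
\[
|\phi_{t+1}-\bar\phi_{t+1}|\le3\|(I-vv^*)Z_tv\|\lesssim\eta^{1/4}\bar\phi_{t+1},
\]
and \eqref{eq:ind} follows.

By \eqref{eq:popgain}, $\min_v\bar\phi_{t+1}\ge(1+\gamma/(16\varphi_t^2))^{-1/2}\ge2^{-1/2}\min\{1,4\varphi_t/\sqrt\gamma\}$. Together with \eqref{eq:ind} this proves the recursion. Since $\gamma^{-T/6}\ge\sqrt L$, we obtain $\varphi_{T/3}\ge1/2$, and so $\vartheta(V_{T/3})\le\sqrt3+2\zeta\le2$.
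\end{proof}

\subsection{Phase 2: Linear convergence}

\begin{proposition}\label{prop:2}
If $\vartheta(V_{T/3})\le2$, then for every $t\ge T/3$ the ALS step is unique, and
\[
\vartheta(V_{t+1})\le\tfrac12\sqrt\gamma\,\vartheta(V_t),\qquad \fro{X_{t+1}-\Xs}\lesssim\vartheta(V_t).
\]
\end{proposition}

\begin{proof}
Consider an auxiliary step from $V=S+w$ with $\vartheta=\vartheta(V)\le2$. Then $\|w\|\le\vartheta$, and $V=\Vs O_1+O(\vartheta)$ for some unitary $O_1$. The triple $(A,\Vs O_1,\Vs O_1)$ lies in $\mathcal D$, and both $\Psi$ and $\bar\Psi$ vanish there. Hence $\mathcal N$ vanishes at $\Vs O_1$, and Lemma~\ref{lem:step}(a) gives
\[
V'=\T(\hat V)+O(\zeta\vartheta)=\Vs O_1+O(\vartheta),\qquad \hat V=V(I+w^*w)^{-1/2}.
\]
The matrix $\hat V$ is orthonormal and $\|\T(\hat V)^+\|\lesssim1$. So \eqref{eq:popgain} implies $\vartheta(V')\le\frac12\sqrt\gamma\,\vartheta$. If \eqref{eq:inc} holds, Lemma~\ref{lem:compare} also gives $H(V)=\Us\Sigma O_1+O(\vartheta)$, and hence $H(V)V'^*=\Xs+O(\vartheta)$.

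This proves the claim for $t<T$, and it shows that $\vartheta(V_T)\le1/L$. Whenever $\vartheta(V_t)\le1/L$, the range of $V_t$ has a basis $S+w$ for which $w$ and $w'$ are $O(1/L)$. Then \eqref{eq:inc} holds strictly, because $\|a_j\|\le\Lambda\sqrt N$. By Lemma~\ref{lem:step}(c), the argument continues for all $t\ge T$.
\end{proof}

\subsection{Finishing the proof of Theorem~\ref{thm}}\label{sec:finish}

We have $\varphi_0\ge\sigma_{\min}(\Vs^*V_0)/\|V_0\|$, and $\|V_0\|\le\Lambda\sqrt N$ outside probability $L^{-2}$. If the Gaussian matrix $\Vs^*V_0$ has a singular value below $s$, then one of its columns is within $\sqrt r\,s$ of the span of the others. This has probability at most $r^2s^2$. The hypothesis of Proposition~\ref{prop:1} and the event of Lemma~\ref{lem:sym} therefore both hold outside probability $r^2\Lambda^2\eta^{3/2}+3L^{-2}\le\eta$. The two propositions then give
\[
\fro{X_{t+1}-\Xs}\le L\,\gamma^{(t-T/3)/2}\qquad(t\ge T/3),
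\]
which proves the theorem.\qed

\section{Discussion}

ALS needs neither a designed initialization nor a coherence penalty to solve blind deconvolution, at any rank, provided that it is allowed to fit long filters. Theorem~\ref{thm} does not cover ALS run with the exact length $K=K_\star$ when $K_\star$ is comparable to $N$ or smaller. The heuristic in the introduction suggests that the iterates can then concentrate in frequency, so a different analysis seems necessary. We also leave open the best exponents in Corollary~\ref{cor}, and whether the polynomial dependence on $\kappa$ can be made logarithmic.

\appendix

\section{Proofs of the population lemmas}\label{app:pop}

\subsection{Proof of Lemma~\ref{lem:mean}}

Put $c_0=\gamma\,\mathbb P(\mathcal F)$. Step 1 of Appendix~\ref{app:compare}, which does not use this lemma, shows that $\mathbb P(\mathcal F)\ge1/2$.

Let $\beta_j=\Us^*b_j$, so that $\frac1L\sum_j\beta_j\beta_j^*=I$. We have $y_j=\beta_j^*Rq_j+e_j$ with $e_j=\beta_j^*\Delta^*a_j$. As $V^*\Delta=0$, the variable $e_j$ is linear in $a_j^\perp=(I-VV^*)a_j$, which is independent of $q=(q_l)_l$. Put $\psi_l=L^{-1/2}b_lq_l^*$, so that $\mathcal G=\sum_l\psi_l\langle\psi_l,\cdot\rangle$. Define $k_{jl}\in\C^r$ by
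\[
k_{jl}^*=\mathbf 1_{\mathcal F}\,L^{-1/2}\,b_j^*\mathcal G^{-1}(\psi_l).
\]
Write $V'=VM+W$ with $V^*W=0$. The $j$-th residual in $\Psi^\circ$ is then
\begin{equation}\label{eq:res}
\beta_j^*\Delta'^*a_j-\sum_le_l\,k_{jl}^*M^*q_j-\sum_le_l\,k_{jl}^*W^*a_j .
\end{equation}
We compute its mean square, averaged over $j$.

The $k_{jl}$ and $\mathcal F$ are determined by $\Pi$ and $q$. By (B3), expectations of expressions in $(q_j,k_{jj})$ do not depend on $j$, and expectations of sums over $j$ of expressions in $(q_j,k_{jl})$ do not depend on $l$. Multiplying all $q_j$ by one unitary matrix multiplies all $k_{jl}$ by it. Hence $\E q_jk_{jj}^*$ and $\E k_{jl}k_{jl}^*$ are multiples of $I$.

The first term of \eqref{eq:res} contributes $\fro{\Delta'}^2$. Since $\sum_jk_{jj}^*q_j=rK\mathbf 1_{\mathcal F}$, we have $\E q_jk_{jj}^*=c_0I$. The cross term of the first two terms is thus $-2c_0\operatorname{Re}(\chi\bar m)$. Multiplying all $a_l^\perp$ by a common phase shows that the third term is uncorrelated with the others.

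The second term contributes $\rho^2\mathcal Q(M)$, where, with $\mathcal M(H)=HM^*$,
\[
\mathcal Q(M)=\sum_j\E|k_{jl}^*M^*q_j|^2=\frac1L\,\E\,\mathbf 1_{\mathcal F}\|\mathcal G^{1/2}\mathcal M\mathcal G^{-1/2}\|_{\mathrm{HS}}^2 .
\]
This Hermitian form is invariant under unitary conjugation. By Schur's lemma it equals $c_1\fro M^2-c_2|\tr M|^2$, where we take $c_2=0$ if $r=1$. From $\mathcal Q(I)=rc_0$ we get $c_1=c_0+rc_2$. For $r\ge2$ take $M$ unitary and traceless. The operator inside the norm then has $rK$ eigenvalues of modulus one, and its norm is at most $\sqrt{11/9}$. Therefore $c_0\le c_1\le\frac{11}9c_0$, and $c_2\ge0$.

In the third term the summands are uncorrelated. The identity $\E|u^*a|^2|v^*a|^2=\|u\|^2\|v\|^2+|u^*v|^2$ shows that it contributes $c_3\rho^2\fro W^2+c_4\fro{\Delta^*W}^2$, where
\[
c_3=\frac1r\sum_j\E\|k_{jl}\|^2=\frac1{rL}\E\,\mathbf 1_{\mathcal F}\tr\mathcal G^{-1},\qquad c_4=\frac1r\E\|k_{ll}\|^2 .
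\]
Thus $\frac{10}{11}c_0\le c_3\le\frac{10}9c_0$. By (B1) and (B3), $\|b_l\|^2=K$, so $c_4\le\gamma c_3$.

Altogether, the mean loss is
\begin{equation}\label{eq:loss}
\fro{\Delta'}^2-2c_0\operatorname{Re}(\chi\bar m)+\rho^2\big(c_1\fro M^2-c_2|m|^2+c_3\fro W^2\big)+c_4\fro{\Delta^*V'}^2 .
\end{equation}
Its Wirtinger gradient in $V'$ is \eqref{eq:mean}.\qed

\subsection{Proof of Lemma~\ref{lem:pop}}

Let $\lambda_0$ be the least eigenvalue of $R^*R$. Since $RR^*+\Delta^*\Delta=\Sigma^2$, we have $\lambda_0+\rho^2\ge1$, $\|R\|\le\kappa$ and $\rho^2\le r\kappa^2$. In a direction $F$ with $\fro F=1$ and $a=\fro{FR^*}$, the quadratic part of \eqref{eq:loss} is at least
\[
a^2-2c_0\sqrt r\rho a+0.9c_0\rho^2\ge\tfrac12(a^2+c_0\rho^2)\ge\gamma/4 .
\]
This proves the bound on $\mathcal H_V$, and so the zero is unique.

With $V'=VM+W$, the equation $\bar\Psi=0$ reads
\begin{gather*}
M=(R^*R+s)(R^*R+c_1\rho^2)^{-1},\qquad s=c_0\chi+c_2\rho^2m,\\
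\mathcal L(W):=W(R^*R+c_3\rho^2)+c_4\Delta\Delta^*W=(1-c_0m)\Delta R .
\end{gather*}
Here $m=\tr M$ and $\chi=\rho^2-(1-c_0m)\omega$, where $\omega=\langle\Delta R,\mathcal L^{-1}(\Delta R)\rangle\ge0$. Dropping the positive semidefinite $c_4$ term from $\mathcal L$ gives
\begin{equation}\label{eq:omega}
\rho^2-\omega\ge c_3\rho^2\tr\big(\Delta(RR^*+c_3\rho^2)^{-1}\Delta^*\big)\ge0 .
\end{equation}
Any $s\in[0,c_1\rho^2]$ produces $m\in[0,r]$ and $\chi\in[\rho^2-\omega,\rho^2]$, and hence $c_0\chi+c_2\rho^2m\in[0,c_1\rho^2]$. This continuous self-map of the interval has a fixed point, which gives the solution.

We claim that $\lambda_0+s\ge\gamma/8$. If $\lambda_0<\gamma/8$, the corresponding unit eigenvector $v$ of $RR^*$ has $\rho^2\ge\|\Delta v\|^2\ge1/2$. Then $c_3\rho^2\ge\lambda_0$, so \eqref{eq:omega} gives $\chi\ge1/4$ and $s\ge\gamma/8$. The claim implies $\|M^{-1}\|\le12r\kappa^2$. Also $\|M\|\le1$.

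Next we solve for $G=WM^{-1}$. Put
\[
g(\lambda)=\frac{(1-c_0m)(\lambda+c_1\rho^2)}{(\lambda+s)(\lambda+c_3\rho^2)} .
\]
The equation $E=-c_4\Delta^*\Delta(I+E)(RR^*+c_3\rho^2)^{-1}$ defines a contraction with constant $\gamma$, so it has a solution with $\|E\|\le2\gamma$. Substitution shows that
\[
G=\Delta YR,\qquad Y=(I+E)\,g(RR^*).
\]
Consequently $V+G=VJ+\Vs\Sigma YR$ with $J=I-R^*YR$, which is the identity in \eqref{eq:J}.

On the spectrum of $R^*R$ we have
\[
0\le\lambda g(\lambda)\le2,\qquad \sqrt\lambda\,g(\lambda)\le6/\sqrt\gamma,\qquad |1/g(\lambda)-\lambda|\le Cr\kappa^2\gamma .
\]
By \eqref{eq:hyp}, the first two bounds give $\|J\|\le1+12\kappa\sqrt\gamma\le1+1/T$ and $\fro{\T(V)}\le\sqrt r+12\rho/\sqrt\gamma\le\Lambda/2$. The third gives $\|Y^{-1}-RR^*\|\le C'r\kappa^2\gamma\le\sqrt\gamma/8$. Finally, with $\xi=\Sigma YRc$,
\[
\Vs^*VJc=\Sigma^{-1}(Y^{-1}-RR^*)\Sigma^{-1}\xi,\qquad \Vs^*(V+G)c=\Vs^*VJc+\xi .
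\]
Since $\|\Sigma^{-1}\|=1$, the inequality in \eqref{eq:J} follows.\qed

\section{Proofs of the finite-sample lemmas}

\subsection{Proof of Lemma~\ref{lem:compare}}\label{app:compare}

\textbf{Step 0: A deterministic estimate.}
For an array $x=(x_j)_{j\le L}$ of vectors let $\|x\|_\infty=\max_j\|x_j\|$ and $\|x\|_2^2=\frac1L\sum_j\|x_j\|^2$. For $\mathbf V=(V,V')$ let $x(A,\mathbf V)$ have the entries $(y_j,q_j,q_j')$, with $q_j=V^*a_j$ and $q_j'=V'^*a_j$. In terms of $p_j=H(V)^*b_j$, the first normal equation is
\[
(I+\mathcal B(q))\,p=\bar\Pi(\bar yq),\qquad \mathcal B(q)=\bar\Pi\operatorname{diag}(q_jq_j^*-I)\,\bar\Pi ,
\]
and $\Psi=\frac1L\sum_ja_jf_j^*$ with $f_j=(p_j^*q_j'-y_j)p_j$. These formulas define $p$ and $f$ as functions of $x$ alone.

Call $x$ \emph{regular} if $\|x\|_\infty\le\Lambda^3$ and $\|\mathcal B(q)\|_{\infty\to\infty}\le1/10$. Since $\mathcal B(q)$ is Hermitian, regularity implies $\|\mathcal G-I\|=\|\mathcal B(q)\|_{2\to2}\le1/10$. By (B2), $\|\Pi\|_{\infty\to\infty}\le C\log L$. Thus $p$ and $f$ are built from entrywise products and from the operators $\bar\Pi$ and $(I+\mathcal B)^{-1}$, which are $\lesssim1$ in both norms. Apply the product rule and the resolvent identity, measuring one factor in $\|\cdot\|_2$ and the others in $\|\cdot\|_\infty$. For regular $x,\tilde x$ we get
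\begin{equation}\label{eq:tame}
\begin{gathered}
\|f(x)\|_\infty\lesssim1,\qquad \|f(x)-f(\tilde x)\|_2\lesssim\|x-\tilde x\|_2,\\
\|Df(x)[\xi]\|_2\lesssim\|\xi\|_2,\qquad \|D^2f(x)[\xi,\xi']\|_2\lesssim\|\xi\|_2\|\xi'\|_\infty .
\end{gathered}
\end{equation}
Derivatives are taken over $\mathbb R$. The same bounds hold for $p$.

\textbf{Step 1: Regularity.}
Fix a unit vector $e\perp\W$ and put $\W_+=\W\oplus\C e$. Let $\Theta$ be the set of pairs $(V,V')$ in $\W_+^r$ with $V$ orthonormal and $\fro{V'}\le2\Lambda$. Let $g_l\in\C^{2r+1}$ be the coordinates of the projection of $a_l$ onto $\W_+$.

For every pair in $\Theta$, the $(j,i)$ block of $\mathcal B(q)$ is a compression of $\sum_l\bar\Pi_{jl}\bar\Pi_{li}(g_lg_l^*-I)$. For each $l$, one of $d(j,l)$ and $d(l,i)$ is at least $d(j,i)/2$. Since $\sum_l|\Pi_{jl}|^2=\gamma$, assumption (B2) gives
\[
\sum_l|\Pi_{jl}\Pi_{li}|^2\le C\gamma/(1+d(j,i))^2 .
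\]
By \eqref{eq:HW}, applied entrywise with $u=C\log L$, the block has norm at most $Cr\sqrt\gamma\log L/(1+d(j,i))$. Summing over $i$ gives $\|\mathcal B(q)\|_{\infty\to\infty}\le Cr\sqrt\gamma\log^2L\le1/20$.

Let $\Omega_0$ be the event that $\|\mathcal B(q)\|_{\infty\to\infty}\le1/20$ throughout $\Theta$, that $\|A\|\le3\sqrt L$, and that $\|g_j\|^2\le\Lambda$ and $\|a_j\|\le\Lambda\sqrt N$ for all $j$. For any prescribed absolute $C_2$, we have $\mathbb P(\Omega_0^c)\le L^{-C_2}$ once $C_0$ is large. On $\Omega_0$, every array within $\|\cdot\|_\infty$-distance $\eta^{1/4}$ of some $x(A,\theta)$, $\theta\in\Theta$, is regular. With \eqref{eq:tame} for $p$, this proves the assertions about $H(V)$. On $\Omega_0$ we also have $\fro{\frac1L\sum_ja_j\xi_j^*}\le3\|\xi\|_2$ for every array $\xi$.

\textbf{Step 2: The error on $\Theta$.}
Fix $\theta\in\Theta$. By \eqref{eq:tame}, $A\mapsto\Psi(A,\theta)$ has Lipschitz constant $\lesssim L^{-1/2}$ on $\Omega_0$. Let $\hat\Psi$ be a Kirszbraun extension. It agrees with $\Psi^\circ$ on $\Omega_0$, and both have second moments bounded by a fixed power of $L$. For large $C_2$, the Cauchy--Schwarz inequality gives $\fro{\E\hat\Psi-\bar\Psi}\le1/L$.

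Now apply \eqref{eq:gauss} with $d=2Nr$, and take a union bound over an $L^{-1}$-net of $\Theta$. On $\Omega_0$, the error has Lipschitz constant $\lesssim1$ in $\theta$. Outside an event of probability $L^{-3}$ we therefore have, on $\Omega_0$,
\begin{equation}\label{eq:E0}
\fro{\mathcal E(A,\theta)}\lesssim\eta\qquad\text{for all }\theta\in\Theta .
\end{equation}

\textbf{Step 3: The derivative of the error.}
Let $\theta=(S,S')$ with $S\in\mathcal S$, $S'\in\W^r$ and $\fro{S'}\le\Lambda$. Call a direction $\dot{\mathbf V}=(\dot V,\dot V')$ tangent if $S^*\dot V$ is skew-Hermitian. We claim that, uniformly in $\theta$,
\begin{equation}\label{eq:E1}
\fro{D\mathcal E(A,\theta)[\dot{\mathbf V}]}\lesssim\zeta\fro{\dot{\mathbf V}}\qquad\text{for all tangent }\dot{\mathbf V}.
\end{equation}

First let $\dot{\mathbf V}$ have norm one and columns in $\W_+$. There is a skew-Hermitian operator $\Gamma$ on $\W_+$ with $\Gamma S=\dot V$ and $\|\Gamma\|\le3$. On $[0,1]$, the function $s\mapsto\mathcal E(A,e^{s\Gamma}S,S'+s\dot V')$ is $O(\eta)$ by \eqref{eq:E0}, and its second derivative is $O(1)$ by \eqref{eq:tame}. Taylor's formula at $s=\zeta$ bounds its derivative at zero by $O(\eta/\zeta+\zeta)=O(\zeta)$.

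Next let $\dot{\mathbf V}=\mathbf w\in(\W^\perp)^{2r}$. Fix $\theta$ and condition on the projections of the $a_j$ onto $\W$. These determine $x(A,\theta)$, which we may assume regular. For unit $\mathbf w$ and $Y$, the number $\operatorname{Re}\langle Y,D\Psi[\mathbf w]\rangle$ is a linear form plus a quadratic form in the remaining Gaussians. By \eqref{eq:tame}, the linear form has variance $\lesssim1/L$. The quadratic form has norm $\lesssim1/L$ and rank at most $CrL$. Apply \eqref{eq:gauss} and \eqref{eq:HW} with $u=Cr(N+r\log L)$, and use $1/4$-nets for $\mathbf w$ and $Y$. This shows that $\mathbf w\mapsto D\mathcal E[\mathbf w]$ is within $O(\eta)$ of its conditional mean in operator norm.

That mean is a real-linear map which commutes with every unitary operator of $\W^\perp$, including multiplication by $i$. It is therefore of the form $\mathbf w\mapsto\mathbf wF$ for a matrix $F\in\C^{2r\times r}$. The directions $\mathbf w=ec^*$ were treated in the first case, so $\|F\|\lesssim\zeta$. This proves \eqref{eq:E1} at $\theta$.

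Our choice of $u$ allows a union bound over an $L^{-1}$-net of values $\theta$, at total cost $L^{-3}$. By \eqref{eq:tame}, $D\mathcal E$ has Lipschitz constant $\lesssim1$ in $\theta$, so \eqref{eq:E1} holds for all $\theta$. Let $\Omega$ be the subset of $\Omega_0$ on which \eqref{eq:E0} and \eqref{eq:E1} hold. All of its defining conditions are invariant under (S1) and (S2).

\textbf{Step 4: Conclusion.}
Let $(A,\mathbf V)$ and $(\tilde A,\tilde{\mathbf V})$ lie in $\mathcal D$, with projections $\theta$ and $\tilde\theta$ onto $\W$. By \eqref{eq:inc} and \eqref{eq:tame}, Taylor's formula at $\theta$ has remainder $O(\zeta^2)$. With \eqref{eq:E0} and \eqref{eq:E1} this gives $\mathcal E(A,\mathbf V)=O(\eta)$.

For the Lipschitz bound we may assume $\delta:=\fro{\tilde{\mathbf V}-\mathbf V}\le\zeta$. Put $\alpha=L^{-1/2}\fro{A-\tilde A}$ and
\[
\hat x=x(A,\tilde\theta)+x(\tilde A,\tilde{\mathbf V})-x(\tilde A,\tilde\theta).
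\]
In $\|\cdot\|_2$, this array is within $O(\alpha)$ of both $x(\tilde A,\tilde{\mathbf V})$ and $x(A,\tilde{\mathbf V})$. The segment from $x(A,\mathbf V)$ to $\hat x$ stays within $O(\zeta)$ of $x(A,\theta)$ in $\|\cdot\|_\infty$. On that segment, $Df$ therefore differs from $Df(x(A,\theta))$ by $O(\zeta)$. It follows that
\[
\Psi(\tilde A,\tilde{\mathbf V})-\Psi(A,\mathbf V)=D\Psi(A,\theta)[\tilde{\mathbf V}-\mathbf V]+O(\alpha+\zeta\delta).
\]
The polynomial $\bar\Psi$ satisfies the same expansion. Since $S$ and $\tilde S$ are orthonormal, $\tilde{\mathbf V}-\mathbf V$ is within $\delta^2\le\zeta\delta$ of a tangent direction. Now \eqref{eq:E1} yields \eqref{eq:small}.\qed

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}

The map $\bar\Psi$ is a polynomial of bounded degree with coefficients $\lesssim1$. By Lemma~\ref{lem:pop}, within distance $\eta^{1/4}$ of the orthonormal matrices, $\mathcal H_V^{-1}$ and $\T(V)$ and their first two derivatives are $\lesssim1$. Equation \eqref{eq:aux} reads
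\[
V'=\T(V)-\mathcal H_V^{-1}\tilde{\mathcal E}(A,V,V').
\]
The right side is a contraction in $V'$ with constant $\lesssim\zeta$. So the solution is unique, with Lipschitz constant $\lesssim L^{-1/2}$ in $A$ and $\lesssim1$ in $V$. Inserting this into $\mathcal N=-\mathcal H_V^{-1}\tilde{\mathcal E}$ shows that $\mathcal N$ is small.

By Lemma~\ref{lem:pop}, $\T(S)\in\W^r$ and $\|\T(S)^+\|\lesssim1$. Hence $S'$ has full rank, and $\mathsf P$ and $\mathsf W$ have first and second derivatives $\lesssim1$ near $\T(S)$. It follows that
\[
\mathsf P(V')-\mathsf P(\T(S+w))\qquad\text{and}\qquad \mathsf W(V')-\mathsf W(\T(S+w))
\]
are small.

(a) The symmetry of $\bar\Psi$ under the reflection of $\W^\perp$ makes $w\mapsto\mathsf P(\T(S+w))$ even. Thus $\mathsf P(\T(S+w))-\mathsf P(\T(S))$ is $O(\zeta^2)$, and its derivatives in $S$ and $w$ are $O(\zeta)$. So $Z$ is small.

(b) Apply Lemma~\ref{lem:pop} to $\hat V=(S+w)(I+w^*w)^{-1/2}=S+w+O(\|w\|^2)$. The part of $\hat V+G$ in $\W^\perp$ is $w(I+w^*w)^{-1/2}J$. Since $\sigma_{\min}(\hat V+G)\ge1$, the part in $\W$ has least singular value at least $1-2\|w\|$. Therefore
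\[
\fro{\mathsf W(\T(S+w))}\le(1+1/T)\fro w+O(\fro w^2).
\]
The derivative of $w\mapsto\mathsf W(\T(S+w))$ thus has norm at most $1+1/T$ at zero, and at most $1+1/T+O(\zeta)$ for $\fro w\le\zeta$. Adding the small difference above proves (b).

(c) We have $\fro{S'}<\Lambda$, so $(A,V,V')\in\mathcal D$ and \eqref{eq:aux} says that $\Psi(A,V,V')=0$. The minimizers of the second least-squares problem form an affine space containing $V'$. Its points near $V'$ also lie in $\mathcal D$, so they solve \eqref{eq:aux} and must equal $V'$. Hence the minimizer is unique.\qed

\end{document}
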